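\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Optimal Error Exponents for Distributed Classification in Tree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study classification among $M$ hypotheses in a perfect tree of height $K$ and degree $N$ in which every link carries one bit. Kailkhura, Vempaty and Varshney gave conditions under which a scheme that decodes a code at every level has vanishing error. We determine how fast the error of the best strategy vanishes. For fixed height, we characterize the optimal error exponent for every $M$ and every observation model with square integrable log-likelihood ratios. For fixed degree, we give a necessary and sufficient condition for vanishing error and the optimal order of decay. Our main tool is a converse whose error term does not grow with the height. For leaves that are symmetric local classifiers and even $M$, it gives the logarithm of the optimal error in closed form as $N\to\infty$, uniformly over all heights and for $\log M=o(N)$. This optimum is attained by decoding only at the fusion center. Decoding a common code at every level attains at most a fraction $(M/(2M-2))^{K-1}$ of the optimal exponent.
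\end{abstract}

\section{Introduction}
In distributed inference, sensors compress their observations and a fusion center (FC) decides on the basis of the compressed data. The parallel topology, where each sensor talks to the FC directly, is well understood. Tsitsiklis~\cite{Tsi} found its optimal error exponent for any number $M$ of hypotheses. Wang \emph{et al.}~\cite{Wang} designed one-bit classification rules from a code matrix, an idea related to error-correcting output codes~\cite{DB}. This approach was analyzed in~\cite{Yao} and applied to crowdsourcing in~\cite{VVV}. Limits for a single layer of binary classifiers have been studied recently in~\cite{Pap,Kum}.

For trees, the sharp results concern two hypotheses. For bounded height, Tay, Tsitsiklis and Win~\cite{TTW} bounded the Bayesian exponent, found the best exponent in a restricted class of strategies, and gave conditions for majority rules to be optimal. For degree $N$ and growing height $K$, Kanoria and Montanari~\cite{KM} proved that the error is at least $\exp\{-O(((N+1)/2)^K)\}$, an order that majority voting attains for odd $N$. For even $N$, Zhang \emph{et al.}~\cite{Zhang} attained the base $\sqrt{N(N+2)}/2$ by breaking ties in alternate directions.

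Kailkhura, Vempaty and Varshney~\cite{KVV} considered $M$ hypotheses. In their scheme each node decodes the hypothesis and forwards one code bit. Their classification theorem states that the error vanishes, for fixed height or fixed degree, if each leaf classifies correctly with probability above $1/2$ and the codes satisfy certain distance conditions. It has no converse. We know of no earlier determination of the optimal exponent for $M\ge3$ and $K\ge2$.

This paper replaces that theorem by matching bounds on the error $P_e^*$ of the best strategy. Theorem~\ref{th:height} gives the exact exponent for fixed height. Theorem~\ref{th:degree} shows that, for fixed degree, the error can vanish exactly when the hypotheses are distinct and $M\le2^N$, and it gives the order of decay. Theorem~\ref{th:sym} covers both regimes at once. If each leaf sees the true label with probability $t$ and a uniformly random label otherwise, and $M$ is even, then uniformly in $K$,
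\[
-\log P_e^*=N\lambda^{K-1}\left[\frac{M}{4(M-1)}\log\frac1{1-t^2}+O_t\Big(\frac1{\log N}+\sqrt{\frac{\log M}{N}}\Big)\right],
\]
where $\lambda=(N+1)/2$ for odd $N$ and $\lambda=\sqrt{N(N+2)}/2$ for even $N$.

The converse does not follow from the binary case. Different subtrees may specialize in different pairs of hypotheses, so we must average over pairs. The argument of~\cite{KM} controls a node by its best child, and a maximum cannot be exchanged with that average. We prove an inequality that controls a node by a nearly arithmetic mean of its children, with no loss in the growth factor $\lambda$.

Section~\ref{sec:prel} sets up the model. Section~\ref{sec:gen} presents the scheme, the converse and the results for general observations. Section~\ref{sec:sym} treats symmetric local classifiers, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}
\subsection{General Network Architecture}
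Let $T(K,N)$ be the perfect tree of height $K\ge1$ and degree $N\ge2$, with the FC at its root. The height of a node is its distance from the leaves. The hypotheses $H_1,\dots,H_M$, $M\ge2$, have positive priors, the least of which is $\pi_{\min}$. Under $H_l$ the leaves make i.i.d.\ observations with density $f_l$.

Each leaf applies a binary quantizer $\gamma$. Each intermediate node maps its $N$ received bits to one bit, and the FC maps its $N$ bits to a decision. Nodes other than leaves may randomize independently. All rules may depend on the node, on $K$ and $N$, and on the model. We write $P_e$ for the misclassification probability and $P_e^*=P_e^*(K,N)$ for its infimum. No form of randomization lowers $P_e^*$, since the random seeds can be fixed. Logarithms are natural, and
\[
\lambda=\max_{1\le j\le N}\sqrt{j(N+1-j)},\qquad \kappa_M=\lfloor M^2/4\rfloor\Big/\binom M2 .
\]
As in Plotkin's bound, $\kappa_M$ is the largest fraction of pairs of hypotheses that one binary column can separate. Unless stated otherwise we make the following assumption, which covers Gaussian observations.

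\emph{Assumption A:} The laws $f_l$ are distinct and mutually absolutely continuous, and $\log(f_l/f_m)$ is square integrable under $H_l$ for all $l,m$.

\subsection{Measures of Separation}
For a variable with laws $P$ under $H_l$ and $Q$ under $H_m$, and $0\le s\le1$, put
\[
\chi(s)=-\log\sum P^{1-s}Q^s,\qquad \Phi=\sup_{0<s<1}\frac{\chi(s)}{2\sqrt{s(1-s)}},\qquad J=\sum(P+Q)\log^2\frac QP .
\]
For the output of a leaf quantizer we write $\chi^\gamma_{lm}$, $\Phi_{lm}(\gamma)$ and $J_{lm}(\gamma)$.

The function $\chi$ is additive over independent variables. Jensen's inequality gives, for every law $R$,
\begin{equation}\label{eq:var}
\chi(s)\le(1-s)D(R\|P)+sD(R\|Q).
\end{equation}
Both $D(P\|Q)$ and $D(Q\|P)$ are at most $\sqrt J$, so the choices $R=P$ and $R=Q$ give $\Phi\le\sqrt J/2$. Since $(1+z)\log^2z$ is convex, $J$ obeys data processing. By Minkowski's inequality, a bit computed from $n$ observations therefore has $J\le n^2J_0$, where $J_0<\infty$ depends only on the model.

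For a bit $u$ we write $\alpha=P(u=1)=e^{-a}$ and $\beta=Q(u=0)=e^{-b}$. Inspecting the two terms of the sum gives
\begin{equation}\label{eq:bit}
\begin{aligned}
&\chi(s)\le\log2&&\text{if one value has probability at least $1/2$ under both laws},\\
&|\chi(s)-\min\{(1-s)a,sb\}|\le\log2&&\text{if }\alpha,\beta\le1/2 .
\end{aligned}
\end{equation}

\subsection{Classification Fusion using Error-Correcting Codes}
A code matrix $C=(c_{lj})$ is an $M\times N$ binary matrix with one row per hypothesis. The decoder of~\cite{Wang} selects a row nearest to the received vector in Hamming distance. Let $d$ be the minimum distance between rows. Draw the columns independently and uniformly among those with $\lfloor M/2\rfloor$ ones. By Hoeffding's inequality and a union bound over pairs, some such matrix has
\begin{equation}\label{eq:code}
d\ge\kappa_MN-\sqrt{N\log M}.
\end{equation}

In~\cite{KVV} all nodes of a level decode with the same matrix, and the $j$th child of a node sends the $j$th bit of the codeword assigned to its decision. That scheme is \emph{level-symmetric}: under each hypothesis, all nodes of a given height receive identically distributed vectors.

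\section{Distributed Classification with General Observations}\label{sec:gen}
\subsection{Proposed Scheme}
We decode only at the FC. The entire subtree of its $j$th child is devoted to one binary question, namely the value of $c_{lj}$ for the true hypothesis $H_l$. The nodes at some height $h<K$ estimate this bit. Above them, a node sends $1$ when it receives at least a threshold number of ones. As in~\cite{Zhang}, the threshold alternates from level to level between $\lfloor(N+1)/2\rfloor$ and $\lceil(N+1)/2\rceil$. If $N=2$ and the number of voting levels is odd, the last one just forwards one input.

\begin{proposition}\label{pr:ach}
If the estimates at height $h$ are wrong with probability at most $\epsilon$ under every hypothesis, then
\[
P_e\le(M-1)(6\epsilon)^{dN\lambda^{K-h-2}/4}.
\]
\end{proposition}
\begin{IEEEproof}
Assume $6\epsilon\le1$, and fix the hypothesis. A voting node errs only if at least $r$ inputs are wrong, where $r$ alternates between the two thresholds. For $N\ge3$ we have $r\ge2$ and $\binom Nr\le\binom{2r}r\le6^{r-1}$, so one level turns the bound $6\epsilon$ into $(6\epsilon)^r$. For $N=2$, two levels give error at most $4\epsilon^2$ and so turn $6\epsilon$ into $(6\epsilon)^2$. In both cases the children of the FC have error at most $\epsilon'$, where $6\epsilon'=(6\epsilon)^{N\lambda^{K-h-2}/2}$.

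A row at distance $d'\ge d$ from the true row is selected only if at least half of those $d'$ positions are wrong. This has probability at most $2^{d'}(\epsilon')^{d'/2}\le(6\epsilon')^{d/2}$.
\end{IEEEproof}

For example, suppose as in~\cite{KVV} that each leaf misclassifies with probability at most $q<1/2$. A majority vote on the leaves' code bits then gives $\epsilon\le(4q(1-q))^{N/2}$ at $h=1$.

\subsection{Performance Limits}
We now bound the performance of arbitrary strategies. The starting point is a combinatorial inequality. Its first part is the argument of~\cite[Lemma~3.2]{KM}. The second part is what permits averaging. For a vector $a$ and a set $S$, write $a(S)=\sum_{i\in S}a_i$.

\begin{proposition}\label{pr:part}
Let $A,B$ and $a_i,b_i$, $1\le i\le n$, be positive, and suppose that
\begin{equation}\label{eq:block}
a(S)\ge A\quad\text{or}\quad b(S^c)\ge B\qquad\text{for every }S\subseteq\{1,\dots,n\}.
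\end{equation}
Put $x_i=\sqrt{a_ib_i}$, $\Sigma_1=\sum x_i$ and $\Sigma_2=\sum x_i^2$. Then
\[
AB\le\max_j j(n+1-j)\cdot\max_ix_i^2\qquad\text{and}\qquad 2\sqrt{AB}\le\Sigma_1+\Sigma_2/\Sigma_1 .
\]
\end{proposition}
\begin{IEEEproof}
Order the indices by increasing $a_i/b_i$. Let $j$ be the least index with $a_1+\dots+a_j\ge A$, which exists by \eqref{eq:block}. Then \eqref{eq:block} gives $b_j+\dots+b_n\ge B$. Multiply $(a,A)$ by a constant and divide $(b,B)$ by it so that $a_j=b_j=x_j$.

Let $x_i^-=\min(a_i,b_i)$ and $x_i^+=\max(a_i,b_i)$. Then $x_i^-=a_i$ on $L=\{i<j\}$ and $x_i^-=b_i$ on $R=\{i>j\}$. The slacks
\[
\sigma_L=x^-(L)+x_j-A,\qquad \sigma_R=x^-(R)+x_j-B
\]
are nonnegative, which proves the first claim. With $g=x_j-\sigma_L-\sigma_R$ we have
\begin{equation}\label{eq:gap}
A+B=\sum_ix_i^-+g\le\sum_ix_i^-+x_j .
\end{equation}
We show that $A+B\le\Sigma_1+\Sigma_2/\Sigma_1$. This is clear if $g\le0$, so let $g>0$. Put $w=\Sigma_1-g\ge0$ and
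\[
\tau_i=gx_i^--x_i^2-w(x_i-x_i^-).
\]
Then $\sum_i\tau_i=\Sigma_1(A+B)-\Sigma_1^2-\Sigma_2$, and $\tau_j=-x_j(\sigma_L+\sigma_R)\le-g(\sigma_L+\sigma_R)$. The roles of $L$ and $R$ are symmetric, so it suffices to prove $\tau(Z)\le g\sigma$, where $\sigma=\sigma_L$ and $Z=\{i\in L:\tau_i>0\}$.

If $x^-(Z)\le\sigma$, this follows from $\tau_i\le gx_i^-$. Suppose that $x^-(Z)>\sigma$. Then $w\ge\sigma+x(Z)>2\sigma$. For any $U\subseteq L$ with $x^-(U)>\sigma$, the set $S=(L\setminus U)\cup\{j\}$ has $a(S)<A$. By \eqref{eq:block}, $x^-(R)+x^+(U)\ge B$, that is,
\begin{equation}\label{eq:move}
x^+(U)\ge g+\sigma .
\end{equation}
Divide a circle of length $x^-(Z)$ into arcs of lengths $x_i^-$, $i\in Z$. Let $U$ index the arcs that meet a uniformly placed closed arc of length $\sigma$. Almost surely $x^-(U)>\sigma$, and $\Pr(i\in U)\le(x_i^-+\sigma)/x^-(Z)$. Taking expectations in \eqref{eq:move} and using $x_i^-x_i^+=x_i^2$, we obtain
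\[
\sum_{i\in Z}(gx_i^--x_i^2)\le\sigma\sum_{i\in Z}(x_i^+-x_i^-)=\sigma\sum_{i\in Z}(x_i-x_i^-)\Big(2+\frac{x_i-x_i^-}{x_i^-}\Big).
\]
For $i\in Z$, the condition $\tau_i>0$ gives $(x_i-x_i^-)/x_i^-<g/w$. Hence
\[
\tau(Z)\le\Big(2\sigma+\frac{g\sigma}w-w\Big)\sum_{i\in Z}(x_i-x_i^-)\le\frac{g\sigma}{w}\,x(Z)\le g\sigma .
\]
\end{IEEEproof}

Next we convert this into a power mean, which composes from level to level. The resulting bound is similar in spirit to Khrapchenko-type bounds on formula size~\cite{Ser}. Here the factor must be exactly $\lambda$, because any excess would be raised to the power $K$. Set
\[
p=1+\frac{\log6}{\log N},\qquad \|x\|_p=\Big(\frac1N\sum_{i=1}^Nx_i^p\Big)^{1/p}.
\]

\begin{proposition}\label{pr:mean}
There is an absolute constant $N_0\ge6$ such that the following holds for $N\ge N_0$. If \eqref{eq:block} holds with $n\le N$, and we put $x_i=0$ for $i>n$, then $\sqrt{AB}\le\lambda\|x\|_p$.
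\end{proposition}
\begin{IEEEproof}
Scale so that $\Sigma_1=N$. Then $0\le x_i\le N$, and $y=\sum_{i\le N}(x_i-1)^2/(N(N+1))$ is at most $1$. Proposition~\ref{pr:part} reads $\sqrt{AB}\le\frac{N+1}2(1+y)$. Since $p\le2$, the function
\begin{equation}\label{eq:taylor}
\frac{z^p-1-p(z-1)}{(z-1)^2}=p(p-1)\int_0^1(1-v)(1-v+vz)^{p-2}\,dv
\end{equation}
is nonincreasing in $z\ge0$. At $z=N$ it is at least $4/(N+1)$, because $N^p=6N$. Thus $\|x\|_p^p\ge1+4y$, whereas $(1+y)^p\le1+3y$. This settles odd $N$.

Suppose that the claim fails along a sequence of even $N\to\infty$. Since $(N+1)^2/(4\lambda^2)\le1+N^{-2}$,
\[
1+4y\le\|x\|_p^p<(1+N^{-2})(1+3y).
\]
So $y=O(N^{-2})$ and $\|x\|_p^p=1+O(N^{-2})$. The first estimate shows that the $x_i$ are bounded. Then \eqref{eq:taylor} and the second give $\sum(x_i-1)^2=O(\log N/N)$. In particular $n=N$, and $x_i=1+o(1)$ uniformly in $i$.

Use the index $j$ and the scaling $a_j=b_j$ of the preceding proof. We have $A+B>2\lambda=N+1-o(1)$, so \eqref{eq:gap} gives $\sum(x_i-x_i^-)=o(1)$. Hence all $a_i,b_i$ are $1+o(1)$, and $\sum x_i^+=N+o(1)$. If two sets $S,S'$ differed by one exchange and had $a(S)<A\le a(S')$, then
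\[
A+B\le a(S')+b(S^c)\le\sum x_i^++o(1)=N+o(1),
\]
which is impossible. So whether $a(S)\ge A$ depends only on $|S|$. Every set of size $j$ therefore has $a$-weight at least $A$, and every set of size $N+1-j$ has $b$-weight at least $B$. As $AB>\lambda^2$, this forces $j/N\to1/2$.

Let $a^*$ be the $j$th smallest $a_i$, and let $a^*(1-\delta)$ be the mean of the $j$ smallest. Then
\[
\frac1N\sum_i\log\frac{a_i}{a^*}\ge-(1+o(1))\frac jN\,\delta\ge\log(1-\delta).
\]
Thus $A\le j(\prod a_i)^{1/N}$. Likewise $B\le(N+1-j)(\prod b_i)^{1/N}$. It follows that $\sqrt{AB}\le\lambda(\prod x_i)^{1/N}\le\lambda\|x\|_p$, a contradiction.
\end{IEEEproof}

Fix a pair of hypotheses. Following the use of the product $ab$ in~\cite{KM}, define the \emph{strength} of a bit as $\max\{1,\sqrt{ab}\}$, after complementing the bit if necessary so that $\alpha+\beta\le1$. A constant bit has strength $1$.

\begin{proposition}\label{pr:node}
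Let a bit be computed from $N$ conditionally independent bits with strengths $x_1,\dots,x_N$. Its strength is at most $\lambda\max_ix_i$. For $N\ge N_0$ it is at most $\lambda\|x\|_p$.
\end{proposition}
\begin{IEEEproof}
Let $X\ge1$ be either bound. We must show $\beta\ge\psi(\alpha)$, where $\psi(\alpha)=\exp\{-X^2/\log(1/\alpha)\}$, $\psi(0)=1$ and $\psi(1)=0$. Along this curve $ab=X^2$ and $-\psi'=e^{a-b}b/a$. The logarithmic derivative of this expression in $a$ is $(a+b-2)/a\ge0$, so $\psi$ is convex. By the Neyman--Pearson lemma it therefore suffices to treat nonconstant deterministic likelihood ratio tests.

Discard constant inputs and orient the others so that $\alpha_i+\beta_i\le1$. The test is then a monotone Boolean function. If it equals $1$ on the indicator vector of $S$, then $\alpha\ge\prod_{i\in S}\alpha_i$. Otherwise $\beta\ge\prod_{i\notin S}\beta_i$. This is \eqref{eq:block} with $A=\log(1/\alpha)$ and $B=\log(1/\beta)$, so Propositions~\ref{pr:part} and~\ref{pr:mean} apply.
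\end{IEEEproof}

At the bottom of the tree we use the tilting method of~\cite{SGB}.

\begin{proposition}\label{pr:tilt}
Let $u$ be computed from $N$ conditionally independent bits with parameters $\Phi_i,J_i$. Let $\chi$ refer to the vector of these bits, and put $T=(1+\frac1N\sum J_i)^{1/2}$.
\begin{enumerate}
\item[(a)] If $\alpha,\beta\le1/2$, then $(1-s)a+sb\le\chi(s)+3\sqrt N\,T$ for some $s\in[0,1]$.
\item[(b)] The strength of $u$ is at most $\sum_i\Phi_i+5N^{3/4}T$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) Let $R_s=e^{\chi(s)}P^{1-s}Q^s$ and $\ell=\log(Q/P)$. For a single input bit, $R_s\le2(P+Q)$ at each value. This is trivial where $P+Q\ge1/2$, and otherwise it follows from the first line of \eqref{eq:bit}. So, for the vector, $\ell$ has variance at most $W=2\sum J_i$ under $R_s$.

By continuity, choose $s$ with $R_s(u=1)=1/2$, and let $\bar\ell$ be the mean of $\ell$ under $R_s$. By Chebyshev's inequality, each value of $u$ occurs together with $|\ell-\bar\ell|\le2\sqrt W$ with $R_s$-probability at least $1/4$. A change of measure gives
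\[
a\le\chi(s)+s(\bar\ell+2\sqrt W)+\log4,\qquad b\le\chi(s)-(1-s)(\bar\ell-2\sqrt W)+\log4 .
\]
Hence $(1-s)a+sb\le\chi(s)+\sqrt W+\log4$, which implies (a).

(b) Assume $u$ is nonconstant. Data processing for divergence gives $(1-\beta)a\le\sum\sqrt{J_i}+\log2\le2NT$, and likewise $(1-\alpha)b\le2NT$. Since $1-e^{-z}\ge z/(1+z)$, we get $ab\le2NT(1+\min(a,b))$.

Put $\Delta=3\sqrt N\,T$. If $\min(a,b)\le\Delta$, then $ab\le12N^{3/2}T^2$. Otherwise $\alpha,\beta<1/2$, so $a,b\le4NT$, and (a) gives
\[
(1-s)(a-\Delta)+s(b-\Delta)\le2\sqrt{s(1-s)}\sum\Phi_i .
\]
The left side is positive, so $0<s<1$. The AM--GM inequality yields $(a-\Delta)(b-\Delta)\le(\sum\Phi_i)^2$, and so $ab\le(\sum\Phi_i)^2+24N^{3/2}T^2$.
\end{IEEEproof}

For a probability distribution $\nu$ on pairs of hypotheses, define
\[
G_\nu=\sup_\gamma\sum_{l<m}\nu_{lm}\Phi_{lm}(\gamma),\qquad J_\nu=\sup_\gamma\sum_{l<m}\nu_{lm}J_{lm}(\gamma).
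\]
The preceding propositions combine into the following converse.

\begin{theorem}\label{th:conv}
For all $N\ge N_0$, $K\ge1$, $M\ge2$ and $\nu$,
\[
\log\frac{\pi_{\min}}{P_e^*}\le N\lambda^{K-1}\Big(G_\nu+\frac{30\sqrt{1+J_\nu}}{\log N}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Fix a strategy. For the pair $(l,m)$, the indicator that the FC decides $H_m$ has $\alpha,\beta\le P_e/\pi_{\min}$. Its strength is thus at least $\log(\pi_{\min}/P_e)$.

For a pair and a node of height one, let $Y=\frac1N\sum\Phi_i+5N^{-1/4}T$, computed from the leaves of that node. Choose the node uniformly and, independently, the pair according to $\nu$. Apply Proposition~\ref{pr:node} on $K-1$ levels and Proposition~\ref{pr:tilt}(b) on the last, and average the $p$th powers over $\nu$. This gives
\[
\log(\pi_{\min}/P_e)\le N\lambda^{K-1}(\mathbb EY^p)^{1/p}.
\]
We have $\mathbb ET^2\le1+J_\nu$ and $Y\le5.5\,T$. Also $\mathbb EY\le G_\nu+5N^{-1/4}\sqrt{1+J_\nu}$. With $\theta=2-2/p\le2\log6/\log N$, H\"older's inequality gives
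\[
(\mathbb EY^p)^{1/p}\le(\mathbb EY)^{1-\theta}(\mathbb EY^2)^{\theta/2}\le\mathbb EY+\theta(\mathbb EY^2)^{1/2}.
\]
The bound $N^{-1/4}\le1.5/\log N$ finishes the proof.
\end{IEEEproof}

\subsection{Asymptotic Optimality}
We first consider fixed degree trees. For $M=2$, the order of decay below is essentially contained in~\cite{KM,Zhang}.

\begin{theorem}\label{th:degree}
Fix $N\ge2$ and let $K\to\infty$.
\begin{enumerate}
\item[(a)] Without Assumption~A, $P_e^*\to0$ if and only if the laws $f_l$ are distinct and $M\le2^N$. In that case $P_e^*\le e^{-\Omega(\lambda^K)}$.
\item[(b)] Under Assumption~A and $M\le2^N$, we have $-\log P_e^*=\Theta(\lambda^K)$. For odd $N$, the sequence $-\lambda^{-K}\log P_e^*$ converges.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) The FC sees at most $2^N$ vectors, so the conditional probabilities of a correct decision sum to at most $2^N$. If $M>2^N$, then $P_e\ge\pi_{\min}$. The same bound holds if two laws coincide.

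For sufficiency we use amplification in the manner of Moore and Shannon~\cite{MS}. For $l\ne m$, take a quantizer that outputs $1$ with probability $r_1$ under $H_l$ and $r_0<r_1$ under $H_m$. Fix $r\in(r_0,r_1)$. Let $F_{lm}$ be the OR of $\lceil r^{-n}\rceil$ ANDs, each of $n$ fresh leaves. Under $H_m$ it equals $1$ with probability at most $2(r_0/r)^n$. Under $H_l$ it equals $0$ with probability at most $\exp\{-(r_1/r)^n\}$.

Take $C$ with distinct rows. For large $n$ the formula
\[
\bigvee_{l:\,c_{lj}=1}\ \bigwedge_{m:\,c_{mj}=0}F_{lm}
\]
gives the $j$th code bit with error at most $1/12$ under every hypothesis. It uses each leaf once and can be written with gates of fan-in two. Hence it fits in $T(h,N)$ for a fixed $h$, with spare nodes forwarding or ignoring their inputs. Now apply Proposition~\ref{pr:ach}.

(b) Strengths at height one are bounded by Proposition~\ref{pr:tilt}(b). The first bound of Proposition~\ref{pr:node} then gives $\log(\pi_{\min}/P_e)=O(\lambda^K)$.

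For odd $N$, take a deterministic strategy and replace each child of the FC by a majority vote over $N$ copies of its subtree. A value that had probability $z$ now has probability at most $2^Nz^\lambda$. So a conditional error probability $z$ at the FC becomes at most $2^{N^2}z^\lambda$. Thus $L_K=-\log P_e^*(K,N)$ satisfies $L_{K+1}\ge\lambda L_K-c$ for a constant $c$. The sequence $\lambda^{-K}(L_K-c/(\lambda-1))$ is then nondecreasing and bounded.
\end{IEEEproof}

We turn to fixed height trees. Call the family $\chi=(\chi_{lm})_{l\ne m}$ of a variable its \emph{profile}. We describe a bit by a vector $z\in\mathbb R^M$. The sign of $z_l$ records its likely value under $H_l$, and $|z_l|$ is the exponent of the other value. Put
\[
\chi^z_{lm}(s)=\begin{cases}\min\{(1-s)|z_l|,\ s|z_m|\},&z_lz_m<0,\\0,&\text{otherwise.}\end{cases}
\]
Say that $\chi$ \emph{supports} $z$ if, whenever $z_lz_m<0$, there is an $s\in[0,1]$ with $(1-s)|z_l|+s|z_m|\le\chi_{lm}(s)$. Define
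\[
\mathcal C_1=\operatorname{conv}\{\chi^\gamma:\gamma\text{ a quantizer}\},\qquad
\mathcal C_{h+1}=\operatorname{conv}\{\chi^z:\text{some }\chi\in\mathcal C_h\text{ supports }z\},
\]
\[
E_K=\sup_{\chi\in\mathcal C_K}\ \min_{l\ne m}\ \max_{0\le s\le1}\chi_{lm}(s).
\]
The number $E_1>0$ is the parallel exponent of~\cite{Tsi}. A level-by-level recursion for the exponents of binary threshold strategies appears in~\cite{TTW}.

\begin{theorem}\label{th:height}
For every fixed $K$, we have $\lim_{N\to\infty}-N^{-K}\log P_e^*=E_K$. Moreover, as $N\to\infty$, uniformly in $K\ge1$,
\begin{equation}\label{eq:sand}
\kappa_ME_1-o(1)\le\frac{-\log P_e^*}{N\lambda^{K-1}}\le\inf_\nu G_\nu+o(1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
\emph{Achievability.} We claim that, for each $\chi\in\mathcal C_h$, a node of height $h$ can receive a vector $\mathbf v$ with profile at least $n\chi-o(n)$, uniformly in $s$, where $n=N^h$. For $h=1$, assign quantizers to the leaves in the proportions of the convex combination.

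Suppose the claim holds for $\chi$, and let $\chi$ support $z\ne0$. The node maximizes $\Pr(\mathbf v|H_l)e^{n|z_l|}$ over the $l$ with $z_l\ne0$, and sends the sign of $z$ at the maximizer. Let $z_lz_m<0$, and take $s$ from the definition of support. By Markov's inequality, the probability under $H_l$ that $m$ scores at least as high as $l$ is at most
\[
\exp\{ns(|z_m|-|z_l|)-n\chi_{lm}(s)+o(n)\}\le e^{-n|z_l|+o(n)} .
\]
By \eqref{eq:bit}, the transmitted bit has profile at least $n\chi^z-o(n)$. Assigning such subtrees in proportion proves the claim for $h+1$. At the FC, maximum likelihood decoding and the Chernoff bound give exponents arbitrarily close to $E_K$.

\emph{Converse.} We claim that, under any strategy, the vector received by a node of height $h$ has profile at most $N^h(\chi+O(N^{-1/2}))$ for some $\chi\in\mathcal C_h$. The implied constants depend only on $h$ and the model. The case $h=1$ is immediate.

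Suppose the claim holds at a node of height $h$ whose bit $u$ is nonconstant. Let $u_l$ be a most probable value of $u$ under $H_l$, and put $e_l=-N^{-h}\log\Pr(u\ne u_l|H_l)$. Each input has $J\le N^{2h-2}J_0$. So Proposition~\ref{pr:tilt}(a) shows that, whenever $u_l\ne u_m$,
\begin{equation}\label{eq:step}
(1-s)e_l+se_m\le\chi_{lm}(s)+\varepsilon\quad\text{for some }s,\qquad\text{where }\varepsilon=O(N^{-1/2}).
\end{equation}
Hence $\chi$ supports the vector with entries $z_l=(2u_l-1)(e_l-\varepsilon)_+$. By \eqref{eq:bit}, the profile of $u$ is at most $N^h(\chi^z+\varepsilon)+\log2$. For a constant bit take $z=0$. Summing over $N$ siblings proves the claim for $h+1$.

Finally, if $P_e\le\pi_{\min}/2$, apply Proposition~\ref{pr:tilt}(a) for each pair $(l,m)$ to the indicator that the FC decides $H_m$. This gives $\log(\pi_{\min}/P_e)\le N^K(E_K+O(N^{-1/2}))$.

\emph{Uniform bounds.} The upper bound in \eqref{eq:sand} is Theorem~\ref{th:conv}, as $J_\nu\le J_0$. The lower bound for $K=1$ has just been proved. For $K\ge2$, let each node of height one run a nearly optimal parallel strategy and send the required code bit of its decision. Apply Proposition~\ref{pr:ach} with $h=1$, $\epsilon=e^{-N(E_1-o(1))}$ and \eqref{eq:code}.
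\end{IEEEproof}

The same argument measures the cost of using a common rule at each level. Let $\bar G$ denote $G_\nu$ for uniform $\nu$.

\begin{proposition}\label{pr:level}
For fixed $K$, level-symmetric strategies satisfy
\[
\limsup_{N\to\infty}-N^{-K}\log P_e\le(\kappa_M/2)^{K-1}\bar G .
\]
\end{proposition}
\begin{IEEEproof}
Let $\phi^1_{lm}$ be the mean of $\Phi_{lm}$ over the leaves of a node of height one. For $1\le h<K$, fix $N$ siblings of height $h$, and let $\delta^h_{lm}$ be the fraction of them with $u_l\ne u_m$. Put $\phi^{h+1}_{lm}=\phi^h_{lm}\delta^h_{lm}/2$. We claim that the common profile received at height $h$ is at most $N^h(2\sqrt{s(1-s)}\,\phi^h_{lm}+O(N^{-1/2}))$.

This is clear for $h=1$. Given the claim for $h$, the derivation of \eqref{eq:step} and AM--GM give $(e_l-\varepsilon)_+(e_m-\varepsilon)_+\le(\phi^h_{lm})^2$ when $u_l\ne u_m$. So $\min\{(1-s)e_l,se_m\}\le\sqrt{s(1-s)}\,\phi^h_{lm}+\varepsilon$ for all $s$. Summing \eqref{eq:bit} over the siblings proves the claim for $h+1$.

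At the FC, Proposition~\ref{pr:tilt}(a) gives $-N^{-K}\log P_e\le\min_{l<m}\phi^K_{lm}+o(1)$. The minimum is at most the geometric mean over pairs. That mean is at most $(\kappa_M/2)^{K-1}\bar G$, because $\phi^1$ has arithmetic mean at most $\bar G$ and each $\delta^h$ has arithmetic mean at most $\kappa_M$.
\end{IEEEproof}

\section{Distributed Classification with Symmetric Local Classifiers}\label{sec:sym}
We now evaluate the bounds for the local decision model of~\cite{VVV}. The priors are equal, and each leaf observes a label $y\in\{1,\dots,M\}$ with
\[
f_l(y)=t\,\mathbf 1\{y=l\}+\frac{1-t}M,\qquad0<t<1 .
\]
The probability of a correct label may be far below $1/2$. Write $\Lambda=\log\frac1{1-t^2}$, and $\bar z=1-z$ for $z\in[0,1]$.

\subsection{Proposed Scheme}
Take $C$ as in \eqref{eq:code}, and let every leaf in the $j$th subtree send $c_{yj}$. If column $j$ has $\xi M$ ones, this bit is Bernoulli with parameter $r_0=(1-t)\xi$ when $c_{lj}=0$, and $r_1=r_0+t$ when $c_{lj}=1$. The two laws have total variation distance $t$, so their Bhattacharyya coefficient is at most $\sqrt{1-t^2}$. A maximum likelihood test at height one therefore has $\epsilon\le e^{-N\Lambda/2}$. For $K\ge2$, Proposition~\ref{pr:ach} gives
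\begin{equation}\label{eq:symach}
-\log P_e\ge\frac{dN\lambda^{K-3}}4\Big(\frac{N\Lambda}2-\log6\Big)-\log M .
\end{equation}
For $K=1$, maximum likelihood decoding at the FC gives $-\log P_e\ge d\Lambda/2-\log M$.

\subsection{Asymptotic Optimality}
An unbalanced quantizer separates fewer pairs than a balanced one, but it can separate them better. The next proposition shows that the gain never outweighs the loss.

\begin{proposition}\label{pr:sym}
For $0<\xi<1$, the Bernoulli laws with parameters $r_0=(1-t)\xi$ and $r_1=r_0+t$ satisfy $\Phi\le\Lambda/(8\xi\bar\xi)$.
\end{proposition}
\begin{IEEEproof}
Given $s\in(0,1)$, choose $\omega\in(0,1)$ with $\bar\omega/\omega=\sqrt{\bar s/s}$. Put $r=r_0+\omega t$ and $v(z)=z\bar z$. The binary divergence satisfies $\partial_zD(r\|z)=(z-r)/v(z)$. So \eqref{eq:var} gives
\[
\frac{\chi(s)}{2\sqrt{s\bar s}}\le\frac{\bar\omega}{2\omega}D(r\|r_0)+\frac{\omega}{2\bar\omega}D(r\|r_1)
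=\frac{\omega\bar\omega}2\int_0^tk\Big[\frac1{v(r-\omega k)}+\frac1{v(r+\bar\omega k)}\Big]dk .
\]
Define $\zeta$ by $(1-k)\zeta=r-\omega k=(1-t)\xi+(t-k)\omega$. It is a convex combination of $\xi$ and $\omega$, so $\zeta\bar\zeta\ge\min(\xi\bar\xi,\omega\bar\omega)\ge4\xi\bar\xi\omega\bar\omega$. Also $r+\bar\omega k=(1-k)\zeta+k$. The bracket therefore equals
\[
\frac1{(1-k)\zeta\bar\zeta}\Big[\frac{\bar\zeta}{(1-k)\bar\zeta+k}+\frac{\zeta}{(1-k)\zeta+k}\Big]\le\frac2{(1-k^2)\zeta\bar\zeta},
\]
where we used the concavity of $z/((1-k)z+k)$. Hence
\[
\Phi\le\frac1{4\xi\bar\xi}\int_0^t\frac{k\,dk}{1-k^2}=\frac{\Lambda}{8\xi\bar\xi}.
\]
\end{IEEEproof}

The scheme and the converse now meet.

\begin{theorem}\label{th:sym}
There is a constant $c_t$, depending only on $t$, such that for all $N\ge N_0$, $K\ge1$ and $2\le M\le2^N$,
\[
\frac{\kappa_M}2\Lambda-c_t\eta\le\frac{-\log P_e^*}{N\lambda^{K-1}}\le\frac{M}{4(M-1)}\Lambda+c_t\eta,\qquad \eta=\frac1{\log N}+\sqrt{\frac{\log M}N}.
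\]
The two leading terms are equal for even $M$, and their ratio is $1-M^{-2}$ for odd $M$. In particular, for even $M$,
\[
E_K=\frac{M}{2^{K+1}(M-1)}\log\frac1{1-t^2}.
\]
\end{theorem}
\begin{IEEEproof}
The lower bound follows from \eqref{eq:code}, \eqref{eq:symach} and the bound for $K=1$, since $1-2/N\le N^2/(4\lambda^2)\le1$ and $\log M\le N$.

For the upper bound take $\nu$ uniform. A nonconstant quantizer is the indicator of a set of $\xi M$ labels. It separates a fraction $2\xi\bar\xi M/(M-1)$ of the pairs, and the other pairs have $\Phi=J=0$. Proposition~\ref{pr:sym} gives $\bar G\le M\Lambda/(4(M-1))$. For a separated pair all four output probabilities are at least $(1-t)\xi\bar\xi$, so
\[
J_\nu\le\sup_{0<z\le1/4}8z\log^2\frac1{(1-t)z}<\infty .
\]
This bound does not depend on $M$. Now apply Theorem~\ref{th:conv} with $\pi_{\min}=1/M$.
\end{IEEEproof}

\textit{Remark:} For even $M$, Proposition~\ref{pr:level} shows that the scheme of~\cite{KVV} attains at most $\kappa_M^{K-1}E_K$, whatever code matrices it uses. For example, take $M=4$, $K=3$ and leaves that are correct with probability $0.7$, so that $t=0.6$. The optimal exponent is $\Lambda/12\approx0.0372$, while no level-symmetric strategy exceeds $\Lambda/27\approx0.0165$.

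\section{Conclusion}\label{sec:conc}
We have determined the optimal exponent of one-bit $M$-ary classification in fixed height trees, and the feasibility condition and optimal order of decay in fixed degree trees. For symmetric local classifiers and even $M$, a single code at the FC with voting below it is optimal to first order, uniformly in the height. Three questions remain open. The first is a closed form for odd $M$. The second is the exact value of the limit in Theorem~\ref{th:degree}(b) at a given finite degree. The third is whether $-\log P_e^*/(N\lambda^{K-1})$ converges to $2^{K-1}E_K$ uniformly in $K$ for every model.

\end{document}
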